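# Hubs, not distances: The role of the network in distributed particle filtering

Claude

*Autonomous unpublished manuscript*

## Abstract

In distributed sequential Monte Carlo, $m$ workers hold $M$ particles each and resample only from their neighbors in a communication graph. A centralized filter with the same budget has mean squared error $O(1/(mM))$ at all times. Existing theory recovers this rate when the resampling matrix has a large spectral gap, but it does not say what other networks can achieve. We determine the optimal time-uniform error on every network, up to polylogarithmic factors in the error and in $M$. It is $1/(Mn)$, where $n$ is the size of the largest subtree of the network whose root-mean-square degree is at most $M$. The upper bound comes from a filter in which particles carry their own itineraries. The lower bound covers all weight-conserving local resampling rules, including adaptive ones. In particular, every connected bounded-degree network attains the centralized rate with $O(\log^{5/2}m)$ particles per worker, while a star needs about $\sqrt m$.

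## 1 Introduction

Particle filters are a standard tool for inference and learning in latent-variable sequence models. They approximate the law of the hidden state, and they estimate the marginal likelihood without bias. The expected logarithm of this estimate is also used as a training objective [12].

Resampling keeps the error of these methods bounded over time, but it couples all particles. A *distributed* filter resamples only between neighboring workers and uses importance weights to correct for the restriction [2, 17]. These weights can drift apart until a few workers carry the whole estimate.

Whiteley, Lee and Heine [17] asked how far interaction can be reduced without losing stability. For a prescribed network, published results cover two cases. Expanders with a large enough spectral gap attain the centralized rate [14]. The local exchange rule on a ring, with $M$ fixed, does not [8]. This leaves open what the *best* rule achieves on a given network, and which property of the network limits it.

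We answer both questions up to polylogarithmic factors. The limiting property is the need to route through *hubs*. We define an effective number of workers from the degrees of the network's subtrees (Section 3), and prove that it governs both the filtering error and the gap in the likelihood objective (Section 4). Neither the diameter nor the spectral gap enters. For example, a ring is worse than a star on both measures, yet it needs exponentially fewer particles per worker (Section 5).

## 2 Related work

**Distributed particle filters.** Local exchange of weighted particles was proposed by Bolić et al. [2]. Island filters [15] instead resample whole workers globally. The $\alpha$SMC framework [17] describes resampling by a sequence of matrices and proves stability when the effective sample size is kept large. Míguez and Vázquez [13] prove time-uniform convergence under a hypothesis on the weights that they check empirically. We make no hypothesis on the weights.

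**The impact of the network.** Two works are closest to ours. Heine and Whiteley [8] express the asymptotic variance of local exchange through colliding Markov chains. They prove a time-uniform rate in $M$ for fixed $m$, and rule out the Monte Carlo rate in $m$ for fixed $M$. Sen and Thiery [14] obtain the full rate when the second singular value of the resampling matrix is below a model-dependent constant. Our upper bound needs no expansion. Our lower bound applies to all local rules on all networks.

**Averaging without consensus.** For decentralized SGD with multiplicative noise, Vogels et al. [16] replace the spectral gap by an effective number of neighbors, computed from accumulated return probabilities. Proposition 4 measures averaging in the same way, for self-normalized weights and walks with memory. Collision counts play a similar role for directed polymers [3, 10], where the walk is given in advance.

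**Techniques.** We use the backward error decomposition of Del Moral and Guionnet [4]. Keeping a fixed number of particles in each cell of a state space is the weighted ensemble idea of Huber and Kim [9]. Unpredictable paths are due to Benjamini et al. [1], and our walk on a cycle adapts the construction of Häggström and Mossel [7]. The lower bound turns a cut condition into a low-degree tree, in the spirit of [5, 18]. It uses Gyárfás's path argument [6] and the rounding of Lenstra et al. [11]. We prove the versions that we need.

## 3 A toy problem: filtering coin flips

We first fix the class of algorithms, and then look at a model in which only the weights matter.

A *model* consists of an initial law $\pi_0$, Markov kernels $P_t$ and positive potentials $g_t$ (the observation likelihoods). For the Markov chain $(X_t)$ with these kernels, the targets are
$$Z_t=\mathbb E\prod_{s<t}g_s(X_s),\qquad \pi_t(\varphi)=\frac1{Z_t}\,\mathbb E\Big[\varphi(X_t)\prod_{s<t}g_s(X_s)\Big].$$

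The network $\Gamma=(V,E)$ is an undirected graph with $m\ge2$ nodes. Each node holds $M$ particles, and $N=mM$.

**Definition 1 (Local filter).** A local filter starts from independent particles $X_0^i\sim\pi_0$ and deterministic weights $W_0^i\ge0$ that sum to one. At time $t$ it chooses a nonnegative $N\times N$ matrix $\alpha_t$ whose columns sum to one. The entry $\alpha_t^{ij}$ must vanish unless particles $i$ and $j$ are on equal or adjacent nodes. The choice may depend on the history of the entire network and on extra randomness. The filter then sets
$$W_{t+1}^i=\sum_j\alpha_t^{ij}W_t^jg_t(X_t^j).$$
Independently for each $i$, it picks a parent $j$ with probability proportional to the terms of this sum, and draws $X_{t+1}^i\sim P_{t+1}(X_t^j,\cdot)$. Particles of weight zero are idle. The outputs are
$$\hat Z_t=\sum_iW_t^i,\qquad \hat\pi_t=\hat Z_t^{-1}\sum_iW_t^i\delta_{X_t^i}.$$

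This class contains $\alpha$SMC with any doubly stochastic matrices supported on the network, whether fixed, random or adaptive. The condition on the columns makes $\hat Z_t$ unbiased. We measure performance by
$$\mathrm{Err}=\sup_{t\ge0}\sup_{|\varphi|\le1}\mathbb E\big(\hat\pi_t(\varphi)-\pi_t(\varphi)\big)^2,\qquad \mathrm{Gap}=\sup_{t\ge1}\frac{\log Z_t-\mathbb E\log\hat Z_t}{t}.$$

In the *coin model*, the states are independent uniform signs and $g_t(x)=1+x/2$. For $\varphi(x)=x$, the squared error at time $t$ has expectation exactly $\mathbb E\|p_t\|^2$, where $p_t=W_t/\hat Z_t$. A filter must therefore keep its weights spread out while noise multiplies them.

The following heuristic suggests what this costs. Suppose that the weight is spread over a tree with $n$ nodes. The weight of a branch with $a$ nodes has relative variance about $1/(aM)$ per step. The branch must then trade its weight with the rest of the tree about once every $aM$ steps. There is enough time for this, since crossing the branch takes at most $a$ steps.

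The trade sends weight $(a/n)/(aM)=1/(nM)$ per step through the node where the branch is attached, whatever the value of $a$. A node of degree $d$ therefore holds weight about $(1+d/M)/n$. The squares of these weights sum to $O(1/n)$ when the mean of $d^2$ is $O(M^2)$.

**Definition 2 (Effective number of workers).** For a tree $T$ that is a subgraph of $\Gamma$, let
$$d(T)=\Big(\frac1{|T|}\sum_{v\in T}\deg_T(v)^2\Big)^{1/2}.$$
The effective number of workers at level $r\ge0$ is
$$n_\Gamma(r)=\max\{|T|:d(T)\le r\}.$$

A single node has $d(T)=0$, so $1\le n_\Gamma(r)\le m$.

## 4 Theoretical analysis

We use the standard mixing condition for time-uniform bounds, as in [17].

**Assumption 3.** There is a $\kappa\ge1$ such that $g_t(x)\le\kappa g_t(x')$ and $P_t(x,\cdot)\le\kappa P_t(x',\cdot)$ for all $t,x,x'$.

The coin model satisfies it with $\kappa=3$. Below, $C$ depends only on $\kappa$, and $L=\log_2N$.

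**Theorem 1.** Let $\Gamma$ be any network and let $M\ge1$.

(a) Let $T$ be a subtree with $n$ nodes, and suppose that $M\ge C\,d(T)\log_2^{5/2}n$. There is a local filter, whose resampling rule depends only on $T$, such that for every model satisfying Assumption 3,
$$\max(\mathrm{Err},\mathrm{Gap})\le\frac{C}{Mn}.$$

(b) In the coin model, every local filter satisfies
$$\min(\mathrm{Err},\,18\,\mathrm{Gap})\ge\frac{1}{576\,ML\;n_\Gamma(6144\,ML^3)}.$$

Choosing the best tree in (a) gives the characterization.

**Corollary 2.** Fix $\kappa\ge3$. Let $\mathrm{Err}^\star$ be the infimum, over local filters, of the worst-case error under Assumption 3. Then
$$\frac{1}{576\,ML\;n_\Gamma(6144\,ML^3)}\;\le\;\mathrm{Err}^\star\;\le\;\frac{C}{M\;n_\Gamma\big(M/(CL^{5/2})\big)}.$$
The same holds for the optimal gap, with the lower bound divided by 18.

Once the tree is fixed, the filter in (a) runs with a common clock and messages between neighbors. Each node sends at most $M$ weighted particles per step, and each particle carries a label of $O(\log n)$ numbers. The rules in (b) may see all particles and weights instantly. Such global information is thus worth at most polylogarithmic factors.

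*Proof sketch (Theorem 1).* For (a), each particle follows a random itinerary, which its offspring inherit and continue independently. The weights stay balanced if two continuations meet at most a small multiple of $M$ times, in expectation, before they mix. We achieve this by moving around an Euler tour of the tree at a speed that is random on every time scale.

For (b), noise lowers the entropy of the weights over any partition of the network. The filter must restore this entropy by moving weight between the parts. This gives a cut condition on the long-run flow of weight, from which we extract a large tree with small degrees. Appendices B and C contain the full proofs.

## 5 Analysis of common topologies

The table lists effective numbers of workers for $r\ge3$, up to constant factors. The last column gives the $M$ needed for error $O(1/N)$, up to logarithmic factors.

| Network | $n_\Gamma(r)$ | Particles per worker |
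|---|---|---|
| Ring, torus, hypercube | $m$ | $1$ |
| Connected, maximum degree at most $4$ | $m$ | $1$ |
| Star | $\min(m,r^2)$ | $\sqrt m$ |
| $b\le m/2$ servers, each linked to all $m-b$ clients | $\min(m,br^2)$ | $\sqrt{m/b}$ |
| Paths of $a$ nodes attached to one hub | $\min(m,a^2r^2)$ | $1+\sqrt m/a$ |

**Networks without hubs.** A Hamiltonian path has $d(T)\le2$. Any tree of maximum degree $\Delta$ has $d(T)^2\le2\Delta$, because its degrees sum to less than $2|T|$. Hence $M\ge C\sqrt\Delta\log_2^{5/2}m$ gives the centralized rate on every connected network of maximum degree $\Delta$.

**Stars.** A star with $j$ leaves has $d(T)^2=j$. By Theorem 1(b), error $O(1/N)$ requires $M=\Omega(\sqrt m/L^{7/2})$. Up to logarithms, the optimal error is $1/N+1/M^3$. No connected network is worse, because every tree with $n$ nodes has $d(T)^2\le2n$.

**Several servers.** Every edge meets a server, so a subtree with $n$ nodes and $d(T)\le r$ satisfies $(n-1)^2/b\le r^2n$. For the converse, join the servers by a path and add clients up to degree $\lfloor r^2/2\rfloor$.

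**A hub with long legs.** A subtree that enters $j\ge1$ legs from the hub needs $j^2\le r^2(ja+1)$. Conversely, $j\le(r^2-4)a$ complete legs give $d(T)\le r$.

## 6 Conclusion

Up to logarithms, a network supports as many useful workers as its largest subtree of root-mean-square degree $M$. Long distances and narrow cuts in a bounded-degree network cost only polylogarithmically many particles per worker. Unavoidable hubs can cost polynomially many.

The result has three limits. We do not determine the powers of the logarithms, and the two bounds can be far apart when $M$ is below the polylogarithmic threshold. The upper bound assumes a strongly mixing model. The lower bound concerns the filters of Definition 1, and does not cover methods that give up unbiasedness by resetting or truncating weights.

## A Notation

Norms are Euclidean, and $\log$ is the natural logarithm. A bar denotes totals per node: if $p$ weights the particles or their labels, then $\bar p(v)$ is the weight at node $v$. For $\mu\in\mathbb R_+^V$ and $A\subseteq V$, we write $\mu_A$ for the restriction to $A$ and $\mu(A)$ for its sum.

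## B Upper bound

### B.1 Algorithm

An *itinerary* is a Markov chain of labels $(\lambda_t)$, together with a map $\mathrm{pos}$ from labels to nodes, such that consecutive positions are equal or adjacent. Labels include the current time.

The *routed filter* starts by giving node $v$ the weight $\mathbb P(\mathrm{pos}(\lambda_0)=v)$, split equally among its $M$ particles. Each of them independently draws a state from $\pi_0$ and a label from the law of $\lambda_0$ given $\mathrm{pos}(\lambda_0)=v$. Step $t$ has two stages.

1. **Routing.** Each particle multiplies its weight by $g_t$ of its state. It draws its next label independently and travels to that label's position.
2. **Sampling.** Each node draws $M$ parents independently from its arrivals, in proportion to their weights. Each child inherits its parent's new label and draws a state from $P_{t+1}$. The weight that arrived is split equally among the children.

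This is a local filter, with $\alpha_t^{ij}=1/M$ when $j$ travels to the node of $i$.

For $s\le u$, let $a_{s,u}(\lambda)\in\mathbb R^V$ be the law of $\mathrm{pos}(\lambda_u)$ given $\lambda_s=\lambda$. Define
$$h_k=\sup_{s,\lambda}\|a_{s,s+k}(\lambda)\|^2,\qquad h_*=\sup_u\|\mathbb E\,a_{0,u}(\lambda_0)\|^2 .$$
Thus $h_k$ bounds the probability that two independent continuations of an itinerary meet after $k$ steps.

### B.2 Few collisions imply stability

**Lemma 3.** Let $\omega$ be a probability vector. Let $(\xi_i,Y_i)$ be independent pairs with $\xi_i\in[1/b,b]$, $\mathbb E\xi_i=1$ and $\|Y_i\|^2\le h$. Put
$$S=\sum_i\omega_i\xi_i,\qquad y=\sum_i\omega_i\mathbb E[\xi_iY_i],\qquad \hat y=\frac1S\sum_i\omega_i\xi_iY_i.$$
Then
$$\mathbb E\|\hat y-y\|^2\le4b^3h\|\omega\|^2,\qquad \mathbb E\|\hat y\|^2\le\|y\|^2+8b^3h\|\omega\|^2,\qquad -\mathbb E\log S\le b^2\|\omega\|^2.$$

*Proof.* We have $\|y\|^2\le h$, $\mathbb E\xi_i^2\le b$, $S\ge1/b$ and $\operatorname{Var}S\le b\|\omega\|^2$. The vector $G=\sum_i\omega_i\xi_i(Y_i-y)$ has mean zero and independent summands, so $\mathbb E\|G\|^2\le4bh\|\omega\|^2$. Since $\hat y-y=G/S$, the first claim follows.

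By Cauchy–Schwarz,
$$\|\mathbb E[G/S]\|=\|\mathbb E[G(1-S)/S]\|\le2b^2\sqrt h\,\|\omega\|^2.$$
Expanding $\|y+G/S\|^2$ gives the second claim. Finally,
$$-\mathbb E\log S\le\mathbb E[1/S-1]=\mathbb E[(1-S)^2/S]\le b^2\|\omega\|^2.\qquad\square$$

**Proposition 4.** Under Assumption 3, the routed filter always satisfies $\max(\mathrm{Err},\mathrm{Gap})\le C/M$. If $M\ge18\kappa^6\sum_{k=0}^\tau h_k$ for some $\tau\ge1$, then
$$\max(\mathrm{Err},\mathrm{Gap})\le \frac{C\max(h_\tau,h_*)}{M}.$$

*Proof.* Fix $t$ and $\varphi$ with $|\varphi|\le1$. Starting from $H_t=1$ and $\varphi_t=\varphi$, define
$$H_s=g_s\,P_{s+1}H_{s+1},\qquad \varphi_s=\frac{P_{s+1}(H_{s+1}\varphi_{s+1})}{P_{s+1}H_{s+1}}.$$
Assumption 3 gives $\sup H_s\le b\inf H_s$ with $b=\kappa^2$. The Markov kernel $R$ that maps $\varphi_{s+1}$ to $\varphi_s$ satisfies $R(x,\cdot)\ge\kappa^{-2}R(x',\cdot)$, so it contracts oscillations by $1-\kappa^{-2}$. Hence $\varphi_s$ is uniformly within $(1-\kappa^{-2})^{t-s}$ of a constant.

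**Reweighted particles.** Let
$$\Lambda_s=\sum_iW_s^iH_s(X_s^i),\qquad q_s^i=\frac{W_s^iH_s(X_s^i)}{\Lambda_s},\qquad \Lambda_{-1}=Z_t.$$
Let $\lambda_s^i$ be the label of particle $i$, and $\tilde\lambda_{s+1}^i$ the next label that it draws. Define distributions on labels by $\nu_0=\mathrm{law}(\lambda_0)$ and $\nu_{s+1}=\sum_iq_s^i\delta_{\tilde\lambda_{s+1}^i}$. Put $A_s=\mathbb E\|\bar\nu_s\|^2\le1$.

Let $\mathbb E_s$ denote expectation given everything before the particles of time $s$ are sampled. For a particle $i$ at node $v$ and a bounded function $\psi$ of labels, the sampling rule gives
$$\mathbb E_s\big[W_s^iH_s(X_s^i)\psi(\lambda_s^i)\big]=\frac{\Lambda_{s-1}}M\,\nu_s\big(\psi\,\mathbf 1_{\{\mathrm{pos}=v\}}\big).\tag{1}$$
Ignoring idle particles, set $\omega_i=\bar\nu_s(v)/M$ and $\xi_i=H_s(X_s^i)/\mathbb E_sH_s(X_s^i)$. Lemma 3 applies conditionally, with
$$S=\Lambda_s/\Lambda_{s-1},\qquad q_s^i=\omega_i\xi_i/S,\qquad \mathbb E\|\omega\|^2=A_s/M.$$

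**The error in terms of $A_s$.** Let $e_s=\sum_iq_s^i\varphi_s(X_s^i)$ and $e_{-1}=\pi_t(\varphi)$, so that $e_t=\hat\pi_t(\varphi)$. Take $Y_i=\varphi_s(X_s^i)$. Then $\hat y=e_s$, and the identity $g_{s-1}P_s(H_s\varphi_s)=H_{s-1}\varphi_{s-1}$ gives $y=e_{s-1}$. For $s=0$ this is the definition of $\pi_t$. Subtracting a constant from $\varphi_s$ does not change $\hat y-y$, so
$$\mathbb E(e_s-e_{s-1})^2\le4b^3(1-\kappa^{-2})^{2(t-s)}A_s/M.$$
We sum over $s$ with Minkowski's inequality. Also, $\hat Z_t/Z_t=\prod_{s=0}^{t-1}\Lambda_s/\Lambda_{s-1}$, since $\hat Z_t=\Lambda_t=\Lambda_{t-1}$. Together with the last claim of Lemma 3, this yields
$$\mathbb E\big(\hat\pi_t(\varphi)-\pi_t(\varphi)\big)^2\le\frac{4b^3\kappa^4}M\max_{s\le t}A_s,\qquad \log Z_t-\mathbb E\log\hat Z_t\le\frac{b^2t}M\max_{s\le t}A_s.\tag{2}$$
This proves the first claim.

**Bounding $A_s$.** Fix $u\le t$. For $s\le u$, let $B_s=\mathbb E\|\nu_s(a_{s,u})\|^2$, so that $B_u=A_u$. For $s<u$, equation (1) and Lemma 3 with $Y_i=a_{s,u}(\lambda_s^i)$ give
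$$\mathbb E\Big\|\sum_iq_s^i\,a_{s,u}(\lambda_s^i)\Big\|^2\le B_s+8b^3h_{u-s}A_s/M.$$
The vector on the left is the mean of $\nu_{s+1}(a_{s+1,u})$ given everything before the routing stage. The new labels are independent, so routing adds variance at most
$$h_{u-s-1}\,\mathbb E\|q_s\|^2\le b^3h_{u-s-1}A_s/M.$$
Therefore
$$B_{s+1}\le B_s+b^3(8h_{u-s}+h_{u-s-1})A_s/M.$$

Start from $s_0=\max(0,u-\tau)$. We have $B_{s_0}\le h_*$ if $s_0=0$, and $B_{s_0}\le h_\tau$ by convexity otherwise. Summing over $s$ gives
$$A_u\le\max(h_\tau,h_*)+\frac{9b^3}{M}\Big(\sum_{k=0}^\tau h_k\Big)\max_{s\le t}A_s.$$
The coefficient of the last maximum is at most $1/2$. Hence $\max_{s\le t}A_s\le2\max(h_\tau,h_*)$, and (2) completes the proof. $\square$

### B.3 A tour that visits hubs evenly

An Euler tour of a tree with $n'\ge2$ nodes is a closed walk $(c_y)_{y\in\mathbb Z_\ell}$, with $\ell=2(n'-1)$, that crosses each edge once in each direction. An *arc* is a set $I$ of consecutive indices. Let $\mathrm{vis}_I(v)$ be the number of $y\in I$ with $c_y=v$.

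**Lemma 5.** Let $T$ be a tree with $n\ge3$ nodes, and let $r=d(T)$. It has a subtree $T'$ with at least $n/2$ nodes such that every arc $I$ of an Euler tour of $T'$ satisfies
$$\sum_v\mathrm{vis}_I(v)^2\le4r^2|I|.$$

*Proof.* Choose the subtree $T'$ that maximizes
$$|T'|-\frac1{2r^2}\sum_v\deg_{T'}(v)^2.$$
The value at $T$ is $n/2$, so $|T'|\ge n/2$.

Consider the walk along an arc $I$, and let $e(v)$ be the number of edges at $v$ that it crosses twice. The edges that it crosses once form the path from its start to its end. Hence $\mathrm{vis}_I(v)\le e(v)+1$.

If the walk crosses an edge twice, it tours the whole branch beyond that edge. Deleting all such branches leaves a tree. This removes at most $|I|/2$ nodes and lowers the sum of squared degrees by at least $\sum_ve(v)^2$. By maximality, $\sum_ve(v)^2\le r^2|I|$.

At most $|I|$ nodes are visited and $r\ge1$, so $\sum_v\mathrm{vis}_I(v)^2\le2r^2|I|+2|I|\le4r^2|I|$. $\square$

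### B.4 An unpredictable walk on the tour

Let $J=2\lceil\log_2\ell\rceil+2$, so that $J\ge4$ and $2^J/J\ge\ell$. Let $\Xi_0$ be uniform on $[0,\ell)$ and let the $U_{j,i}$ be uniform on $[0,1]$, all independent. Define
$$\Xi_{k+1}=\Xi_k+\frac1J\sum_{j=1}^JU_{j,\lfloor k/2^j\rfloor},\qquad Y_k=\lfloor\Xi_k\rfloor\bmod\ell .$$
Each $Y_k$ is uniform on $\mathbb Z_\ell$, and each step advances $Y$ by 0 or 1. The *state* at step $k$ consists of $\Xi_k$ and the $J$ variables in the sum. These states form a Markov chain.

**Lemma 6.** Given any state at step $k_0$, for all $k\ge1$ and $y\in\mathbb Z_\ell$,
$$\mathbb P(Y_{k_0+k}=y)\le\varepsilon_k:=\frac{4J}k+\frac2\ell.$$

*Proof.* The claim is trivial for $k<4$. Otherwise let $j=\min(J,\lfloor\log_2k\rfloor-1)$. The set $\{k_0+1,\dots,k_0+k-1\}$ contains a complete dyadic block of length $2^j$. Its variable adds to $\Xi_{k_0+k}$ a term that is uniform on $[0,w]$, where $w=2^j/J$. This term is independent of the given state and of all other terms.

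The probability is therefore at most $\lceil w/\ell\rceil/w\le1/w+1/\ell$. If $j<J$ then $w\ge k/(4J)$, and if $j=J$ then $w\ge\ell$. $\square$

### B.5 Proof of Theorem 1(a)

For $n\le2$, use a constant itinerary and the first claim of Proposition 4. Otherwise take $T'$ and $r$ from Lemma 5, so that $\ell\ge n/2$.

**The itinerary.** Root $T'$, and let $z_y$ be the endpoint of the edge $\{c_y,c_{y+1}\}$ that is farther from the root. Each node equals $z_y$ for at most two values of $y$. Both $z_{y-1}$ and $z_y$ are equal or adjacent to $c_y$.

Divide time into phases of length $D=1+\lceil8r\sqrt J\rceil$. Phase $k$ starts at time $kD$ at the node $z_{Y_k}$. If $Y_{k+1}=Y_k$, the itinerary stays there. Otherwise it visits $c_{Y_{k+1}}$ at the single time $kD+\sigma_k$, and then waits at $z_{Y_{k+1}}$. The $\sigma_k$ are independent and uniform on $\{1,\dots,D-1\}$. The label consists of the time, the state at step $k$, and $\sigma_k$.

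**Its collisions.** Condition on a label in phase $k_0$, and consider a time in phase $k'=k_0+k$ with $k\ge1$. The probability of being at $v$ is at most
$$\mathbb P(z_{Y_{k'}}=v)+\mathbb P(z_{Y_{k'+1}}=v)+\frac{\mathbb P(c_{Y_{k'+1}}=v)}{D-1}.$$
The first two terms are probability vectors with entries at most $2\varepsilon_k$. Each has squared norm at most $2\varepsilon_k$.

The index $Y_{k'+1}$ lies in a fixed arc $I$ with $|I|=\min(k+2,\ell)$, so $\varepsilon_k|I|\le13J$. By Lemmas 5 and 6, the squared norm of the third term is at most
$$\frac{4r^2|I|\,\varepsilon_k^2}{(D-1)^2}\le\varepsilon_k.$$
The triangle inequality and the monotonicity of $\varepsilon_k$ now give $h_s\le15\,\varepsilon_{\lfloor s/D\rfloor}$ for $s\ge D$. The same computation with uniform $Y_k$ and $I=\mathbb Z_\ell$ gives $h_*\le15/\ell$.

**Putting the terms together.** For $\tau=DJ\ell$ we obtain $h_\tau\le90/\ell$ and
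$$\sum_{s=0}^\tau h_s\le D+15D\sum_{k=1}^{J\ell}\varepsilon_k=O(DJ^2)=O(r\log^{5/2}n).$$
Proposition 4 gives $\max(\mathrm{Err},\mathrm{Gap})\le C/(Mn)$. $\square$

## C Lower bound

Fix any local filter in the coin model. Given the past, including $p_t=W_t/\hat Z_t$, the states $X_t^i$ are independent uniform signs. Let
$$\mathcal I=\liminf_{t\to\infty}\frac1t\sum_{s<t}\mathbb E\|p_s\|^2 .$$
Then $\mathrm{Err}\ge\mathcal I$.

The ratio $S_t=\hat Z_{t+1}/\hat Z_t=1+\frac12\sum_ip_t^iX_t^i$ lies in $[1/2,3/2]$. On this interval, $-\log S\ge1-S+\frac29(1-S)^2$. Since $Z_t=1$, we get $\mathrm{Gap}\ge\mathcal I/18$.

Theorem 1(b) therefore follows if we find a subtree $T'$ with
$$|T'|\ge\frac1{576\,ML\,\mathcal I},\qquad d(T')\le6144\,ML^3.\tag{3}$$

### C.1 Entropy forces weight to move

For $\mu\in\mathbb R_+^V$ and $A\subseteq V$, define
$$\Phi_\mu(A)=\frac{\|\mu_A\|^2}{\mu(A)},$$
with $0/0=0$. This function is convex and continuous in $\mu$. For edge weights $f$ and a partition $\mathcal P$ of $V$, let $f(\partial\mathcal P)$ be the total weight of the edges between different parts.

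**Lemma 7.** There are a probability vector $\mu$ on $V$ and edge weights $f\ge0$ such that
$$\sum_{e\ni v}f(e)\le4\mu(v)\quad\text{for every node }v,\tag{4}$$
$$\sum_{A\in\mathcal P}\Phi_\mu(A)\le24ML\,\big(f(\partial\mathcal P)+\mathcal I\big)\quad\text{for every partition }\mathcal P.\tag{5}$$

*Proof.* Fix $\mathcal P$. Let $\mathrm{Ent}(p)=-\sum_{A\in\mathcal P}\bar p(A)\log\bar p(A)$, which lies in $[0,\log m]$.

**Weighting step.** Condition on the past, write $p=p_t$, and ignore parts of weight zero. Put $u^i=p^i(1+X^i/2)$, $S=\sum_iu^i$ and $q=u/S$. Then
$$S\,\mathrm{Ent}(q)=-\sum_A\bar u(A)\log\bar u(A)+S\log S.$$
The variable $\bar u(A)$ has mean $\bar p(A)$ and is at most $\frac32\bar p(A)$. Its variance is at least $\|\bar p_A\|^2/(4M)$, since each node has $M$ particles. Also, $\mathbb E[S\log S]\le\operatorname{Var}S=\|p\|^2/4$. Taylor's theorem for $-x\log x$ gives
$$\mathbb E[S\,\mathrm{Ent}(q)]\le\mathrm{Ent}(p)-\frac1{12M}\sum_A\Phi_{\bar p}(A)+\frac{\|p\|^2}4.\tag{6}$$

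To remove the factor $S$, note that
$$\frac{\partial\,\mathrm{Ent}(q)}{\partial\bar u(A)}=\frac{-\log\bar q(A)-\mathrm{Ent}(q)}{S}\ge-2\log m.$$
Changing $X^i$ from $-1$ to $+1$ thus lowers $\mathrm{Ent}(q)$ by at most $2p^i\log m$. It follows that
$$\mathbb E[(S-1)\,\mathrm{Ent}(q)]=\sum_i\frac{p^i}2\,\mathbb E[X^i\,\mathrm{Ent}(q)]\ge-\frac{\|p\|^2}2\log m.\tag{7}$$

**Communication step.** We have $p_{t+1}=\alpha_tq$. For an edge $e$, let $f_t(e)$ be the sum of $\alpha_t^{ij}q^j$ over the pairs of particles $(i,j)$ at opposite ends of $e$. The weight that changes part is $\delta=f_t(\partial\mathcal P)$. Fano's inequality gives
$$\mathrm{Ent}(p_{t+1})-\mathrm{Ent}(q)\le\delta\log m+\delta\Big(1+\log\frac1\delta\Big)\le\delta\log(mN)+\frac1N\le2L\delta+\|p\|^2.\tag{8}$$
The second inequality is $x(1-\log x)\le1$ with $x=N\delta$.

**Averaging over time.** Since $\frac54+\frac12\log m\le2L$, equations (6)–(8) imply
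$$\frac1{12M}\sum_A\mathbb E\,\Phi_{\bar p_t}(A)\le\mathbb E\,\mathrm{Ent}(p_t)-\mathbb E\,\mathrm{Ent}(p_{t+1})+2L\,\mathbb E\big[f_t(\partial\mathcal P)+\|p_t\|^2\big].$$
Choose a sequence of horizons along which the time average of $\mathbb E\|p_t\|^2$ tends to $\mathcal I$, and those of $\mathbb E\bar p_t$ and $\mathbb Ef_t$ converge. Call the limits $\mu$ and $f$. They do not depend on $\mathcal P$. The entropies telescope, and Jensen's inequality gives (5).

The weight leaving $v$ in step $t$ is at most $\bar q(v)\le3\bar p_t(v)$. The weight entering $v$ is at most $\bar p_{t+1}(v)$. Averaging gives (4). $\square$

From now on we write $\Phi=\Phi_\mu$ and $K_0=48ML$. We write $f(B,B')$ for the weight of the edges between disjoint sets $B$ and $B'$.

### C.2 A well-connected core

**Lemma 8.** There is a connected set $V_0\subseteq V$, on which $\mu$ is positive, such that
$$\frac{\|\mu_{V_0}\|^2}{\mu(V_0)^2}\le K_0\mathcal I,\tag{9}$$
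$$\Phi(B)\le2K_0\,f(B,V_0\setminus B)\quad\text{for all }B\subset V_0\text{ with }\mu(B)\le\mu(V_0)/2.\tag{10}$$

*Proof.* Choose a partition $\mathcal P$ that maximizes $\sum_A\Phi(A)-K_0f(\partial\mathcal P)$. The trivial partition has a positive value, so $K_0f(\partial\mathcal P)\le\sum_A\Phi(A)$. Inserting this in (5) gives $\sum_A\Phi(A)\le K_0\mathcal I$.

This sum is the average of $\|\mu_A\|^2/\mu(A)^2$ with weights $\mu(A)$. Hence some part $V_0$ of positive mass satisfies (9).

Splitting $V_0$ into $B$ and $B'=V_0\setminus B$ cannot increase the objective. Thus
$$K_0f(B,B')\ge\Phi(B)+\Phi(B')-\Phi(V_0)\ge\Phi(B)\Big(1-\frac{\mu(B)}{\mu(V_0)}\Big),$$
which gives (10).

By (4), nodes with $\mu(v)=0$ carry no flow, so we may remove them from $V_0$. What remains is connected, since otherwise its lightest component would violate (10). $\square$

### C.3 From cuts to a tree

We need two elementary facts, in the forms that go back to [6] and [11].

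**Lemma 9.**

(i) For every connected set $B$ and every $y\in B$, there is a path in $B$ starting at $y$ whose removal leaves components with at most $|B|/2$ nodes.

(ii) Suppose that jobs of positive size are split fractionally among machines. Then each job can be assigned to one machine that held a part of it, so that every machine receives at most its fractional load plus one extra job.

*Proof.* (i) Start from the path consisting of $y$. While a component with more than $|B|/2$ nodes remains, extend the path by one node into it. This is possible because the large component is always adjacent to the end of the path. That holds initially since $B$ is connected, and it persists since the previous large component is connected.

(ii) Consider the bipartite graph of job–machine pairs with positive amounts. By shifting amounts around cycles, which preserves all sizes and loads, make it a forest. Root each of its trees at a machine. Assign each leaf job to its parent, which already holds all of it. Assign every other job to one of its children. The only extra job that a machine can receive is its parent. $\square$

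In a rooted tree $T$, let $T_y$ be the set consisting of $y$ and its descendants. Put $K=16L^2K_0=768ML^3$.

**Lemma 10.** There is a rooted tree $T$ in $V_0$ with $\mu(T)\ge\mu(V_0)/2$ and the following property. Every node $v$ has at most $2L+1$ *exceptional* children, and its other, *regular*, children satisfy
$$\sum_{y\text{ regular}}\Phi(T_y)\le K\mu(v).\tag{11}$$

*Proof.* **Growing.** Start with a path given by Lemma 9(i) for $V_0$, rooted at its first node. Then proceed in rounds. In each round, consider the components $B$ of $V_0$ minus the current tree. For each $B$, choose an edge from a node $v$ of the current tree to a node $y\in B$. Add this edge and the path from Lemma 9(i) that starts at $y$, and record $B_y=B$. Component sizes halve, so the tree spans $V_0$ after at most $\log_2m\le L$ rounds.

We choose the edges as follows. Treat each component $B$ with $\mu(B)\le\mu(V_0)/2$ as a job of size $\Phi(B)$. All edges from $B$ to $V_0\setminus B$ end in the current tree. Split the job among the nodes $v$ of that tree in proportion to $f(B,\{v\})$. By (10) and (4), the fractional load of $v$ is at most
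$$2K_0\sum_Bf(B,\{v\})\le8K_0\mu(v).$$
Attach these components according to Lemma 9(ii). At most one component is heavier than $\mu(V_0)/2$, and we attach it arbitrarily.

Call a child exceptional if it comes from an extra job, comes from a heavy component, or is the successor of its parent on one of the paths. Each node has at most $2L+1$ such children. Its regular children satisfy
$$\sum_{y\text{ regular}}\Phi(B_y)\le8LK_0\,\mu(v).\tag{12}$$
Distinct components of one round are not adjacent, so all descendants of $y$ lie in $B_y$. They are also disjoint, so the sum of $\mu(B_y)$ over all rounds is at most $L\mu(V_0)$.

**Pruning.** Examine the regular children $y$ in order of decreasing depth. Delete the current branch $T_y$ if $\mu(T_y)<\mu(B_y)/(2L)$. In total, this deletes mass at most $\mu(V_0)/2$.

A branch that survives to the end does not change after it is examined. It satisfies $T_y\subseteq B_y$ and $\mu(T_y)\ge\mu(B_y)/(2L)$, so $\Phi(T_y)\le2L\,\Phi(B_y)$. With (12), this gives (11). $\square$

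### C.4 Thinning the hubs

The tree $T$ may still have very large degrees. The last step discards the less valuable branches at each hub.

**Lemma 11.** The tree $T$ has a subtree $T'$ with the same root such that
$$3|T'|-\frac1\theta\sum_{u\in T'}k(u)^2\ \ge\ \frac{\mu(T)^2}{\|\mu_T\|^2},$$
where $\theta=16K^2$ and $k(u)$ is the number of regular children of $u$ in $T'$.

*Proof.* Working upward from the leaves, we construct for each $v$ a subtree $T'_v\subseteq T_v$ rooted at $v$. Its value
$$R_v=3|T'_v|-\frac1\theta\sum_{u\in T'_v}k(u)^2$$
will satisfy $\mu(T_v)^2\le R_v\|\mu_{T_v}\|^2$.

Assume that this holds for the children $y$ of $v$, if there are any, and write $\mu_y=\mu(T_y)$. Then $R_y>0$ and
$$\frac{\mu_y^2}{R_y}\le\|\mu_{T_y}\|^2,\qquad \frac{\mu_y}{R_y}\le\Phi(T_y).\tag{13}$$

Number the regular children so that $R_1\ge R_2\ge\cdots$. Let $k$ be the largest index with $R_k\ge2k/\theta$, or $k=0$ if there is none. Form $T'_v$ from $v$ and the trees $T'_y$ of the first $k$ regular children and of all exceptional children. Then
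$$R_v=3-\frac{k^2}\theta+\sum_{y\text{ exceptional}}R_y+\sum_{y\le k}R_y.$$

Set $s=\max(2k/\theta,R_{k+1})$, with $R_{k+1}=0$ if there is no such child. Then $R_y\ge s$ for $y\le k$, $R_y\le s$ for $y>k$, and $s\le2(k+1)/\theta$. By (13) and (11),
$$\sum_{y\text{ regular}}\mu_y\le\sum_{y\le k}\Big(1-\frac s{R_y}\Big)\mu_y+s\sum_{y\text{ regular}}\frac{\mu_y}{R_y}\le\sum_{y\le k}\Big(1-\frac s{R_y}\Big)\mu_y+sK\mu(v).$$
Add $\mu(v)$ and the masses of the exceptional branches. Cauchy–Schwarz and (13) then give
$$\mu(T_v)^2\le\Big[(1+sK)^2+\sum_{y\text{ exceptional}}R_y+\sum_{y\le k}R_y\Big(1-\frac s{R_y}\Big)^2\Big]\,\|\mu_{T_v}\|^2.$$

For $y\le k$ we have $R_y(1-s/R_y)^2\le R_y-s\le R_y-2k/\theta$. Moreover,
$$(1+sK)^2\le2+\frac{8K^2(k+1)^2}{\theta^2}=2+\frac{(k+1)^2}{2\theta}\le3+\frac{k^2}\theta.$$
The bracket is therefore at most $R_v$, which completes the induction. $\square$

### C.5 Proof of Theorem 1(b)

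Lemmas 8, 10 and 11 give a subtree $T'$ with
$$3|T'|-\frac1\theta\sum_{u\in T'}k(u)^2\ \ge\ \frac{\mu(V_0)^2}{4\|\mu_{V_0}\|^2}\ \ge\ \frac1{4K_0\mathcal I}.$$
Hence $|T'|\ge1/(12K_0\mathcal I)=1/(576\,ML\,\mathcal I)$.

The left side is positive, so $\sum_uk(u)^2\le48K^2|T'|$. Since $\deg_{T'}(u)\le k(u)+2L+2$, the triangle inequality gives
$$d(T')\le\sqrt{48}\,K+2L+2\le8K=6144\,ML^3.$$
This proves (3), and with it Theorem 1(b). $\square$
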